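# SPLIT VARIATIONAL INCLUSIONS WITH EVALUATIONS RESTRICTED TO THE RANGE OF THE LINEAR OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consistent split variational inclusions in Hilbert spaces in which the monotone Lipschitz operator of the second inclusion can be evaluated only on the range of the linear operator $\Psi$, all other data being known. A deterministic method that converges on every such problem exists if and only if $\Psi$ is compact or has dense range. If $\Psi$ has rank $d$ and a bound for the norm of a solution is given, then $O(d\log(2d/\varepsilon))$ evaluations yield relative residual $\varepsilon$. In the worst case over $\Psi$ of rank $d$, this order is optimal for deterministic methods when $\varepsilon\le\min\{1/2,d^{-3}\}$. For compact $\Psi$ with non-dense range, we bound the number of evaluations from both sides in terms of the singular values.

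**Key Words and Phrases:** Split variational inclusion, monotone operator, oracle complexity, cutting plane, secant method.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 65K15, 90C60.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, linked by a bounded linear operator $\Psi:H_1\to H_2$, $\Psi\ne0$. Take maximal monotone operators $\Phi$ on $H_1$ and $\varphi$ on $H_2$, and monotone Lipschitz operators $\psi:H_1\to H_1$ and $\phi:H_2\to H_2$. The split variational inclusion asks for a point of

$$\Omega:=\{x\in H_1:\ 0\in(\Phi+\psi)(x),\ \ 0\in(\varphi+\phi)(\Psi x)\}.\tag{1.1}$$

For inverse strongly monotone $\psi$ and $\phi$, Moudafi [11] solved (1.1) by the iteration

$$\begin{cases}w_k=(I+\lambda\varphi)^{-1}(\Psi x_k-\lambda\phi(\Psi x_k)),\\ x_{k+1}=(I+\lambda\Phi)^{-1}(I-\lambda\psi)\big(x_k+\sigma\Psi^*(w_k-\Psi x_k)\big).\end{cases}\tag{1.2}$$

Inertial versions appear in [2, 16]. Zhu and Yao [18] removed inverse strong monotonicity by using Tseng's correction [14] in both spaces. After a step in $H_1$ from $x_k$ to $u_k$, they compute

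$$\begin{cases}w_k=(I+\lambda_k\varphi)^{-1}(\Psi u_k-\lambda_k\phi(\Psi u_k)),\\ y_k=(1-\theta_k)\Psi u_k+\theta_k\big(w_k-\lambda_k(\phi(w_k)-\phi(\Psi u_k))\big),\\ x_{k+1}=u_k+\sigma\Psi^*(y_k-\Psi u_k),\end{cases}\tag{1.3}$$

and they prove weak convergence for every $\Psi$ whenever $\Omega\neq\emptyset$.

The two schemes use different information. Scheme (1.2) evaluates $\phi$ only at points $\Psi x$, while (1.3) also evaluates it at $w_k$, which is usually outside the range of $\Psi$. This matters when $\phi$ is observed by feeding an input $x$ to a system. The extra evaluation cannot simply be omitted. For example, take $\Phi=\psi=\varphi=0$, $\Psi x=(x,0)$ and $\phi(y_1,y_2)=(-y_2,y_1-1)$. Then $\Omega=\{1\}$, but $\Psi^*\phi\Psi=0$, so (1.2) never moves.

We therefore ask: *can (1.1) be solved for merely monotone Lipschitz $\phi$ without leaving the range of $\Psi$, and at what cost?* We answer this for consistent problems and deterministic methods that receive exact values of $\phi$ and know all the other data. Only evaluations of $\phi$ are counted.

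- A method that always converges exists exactly when $\Psi$ is compact or has dense range (Theorem 3.3). For every other $\Psi$, leaving the range as in (1.3) is unavoidable, even for weak convergence.
- If $\Psi$ has rank $d$ and a bound for a solution is given, $O(d\log(2d/\varepsilon))$ evaluations give relative residual $\varepsilon$ (Theorem 3.1). For small $\varepsilon$ this is worst-case optimal (Corollary 3.1).
- If $\Psi$ is compact with non-dense range and has $d(t)$ singular values above $t\|\Psi\|$, the cost of the same task lies between $d(\varepsilon)$ and a polynomial in $d(\varepsilon/32)$ and $1/\varepsilon$ (Theorem 3.2).

The upper bounds use the monotonicity of $\phi$ at points that are never queried. If $\phi$ is monotone only on the range, the cost can be exponential in $d$ (Remark 3.2).

The closest results known to us concern linear problems without access to the adjoint [7, 10]. In particular, Dereziński, Epperly and Meyer [7] show that a linear system of order $d$ then needs a number of products proportional to $d$. Our lower bound $d(\varepsilon)$ is an elementary instance of the same obstruction. Theorem 3.1 shows that the nonlinear inclusion costs only a logarithmic factor more. Cutting-plane methods for inclusions such as [13] assume an approximate resolvent oracle, which is not available here. Borrowed techniques are credited where they are used.

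## 2. Preliminaries

We use the standard facts on monotone operators from [4]. We write $\mathrm{Res}^S_\lambda=(I+\lambda S)^{-1}$, $P_D$ for the projection onto a closed convex set $D$, and $B_R$ for the closed ball of radius $R$ about $0$ in $H_1$. Let $L>0$ be a Lipschitz constant of $\phi$, and put

$$Z=(\Phi+\psi)^{-1}(0),\qquad V=\overline{\operatorname{ran}\Psi},\qquad P=P_V,\qquad r(y)=y-\mathrm{Res}^\varphi_{1/L}\big(y-\phi(y)/L\big).$$

The sets $Z$ and $\Omega$ are closed and convex. The residual $r$ is $3$-Lipschitz, and $\Omega=\{x\in Z:r(\Psi x)=0\}$.

**Definition 2.1.** A *range method* for $\Psi$ is a deterministic rule with unrestricted knowledge of $\Psi,\Phi,\psi,\varphi,L$. At step $k$ it uses $\phi(\Psi v_0),\dots,\phi(\Psi v_{k-1})$ to choose an iterate $x_k\in H_1$ and the next query $v_k\in H_1$. No continuity or linear-span condition is imposed. Schemes with several evaluations per iteration are included by repeating iterates.

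**Definition 2.2.** For $\varepsilon\in(0,1)$, let $N_\Psi(\varepsilon)\le\infty$ be the least $N$ for which some range method does the following. Given $R>0$ and any problem with $\Omega\cap B_R\ne\emptyset$, it returns after at most $N$ evaluations a point

$$x\in Z\cap B_R\quad\text{with}\quad\|r(\Psi x)\|\le\varepsilon\|\Psi\|R.$$

**Definition 2.3.** For $t\in(0,1)$, let $E_t\subset V$ be the spectral subspace of $\Psi\Psi^*$ for the interval $(t^2\|\Psi\|^2,\infty)$, and let $d(t)=\dim E_t\ge1$.

For compact $\Psi$, $d(t)$ is the number of singular values above $t\|\Psi\|$. In general,

$$\|(I-P_{E_t})\Psi\|\le t\|\Psi\|,\qquad \|\Psi^*a\|>t\|\Psi\|\ \text{ for every unit }a\in E_t.\tag{2.1}$$

**Lemma 2.1.** ([8]) *A closed half-space containing the centroid of a convex body $K\subset\mathbb R^d$ contains at least the fraction $1/e$ of its volume.*

**Lemma 2.2.** ([15]) *Let $U$ be a nonexpansive self-map of a Hilbert space with a fixed point. The sequence $\hat x_0=0$, $\hat x_{k+1}=\frac{k+1}{k+2}U\hat x_k$ converges strongly to the fixed point of least norm.*

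## 3. Main results

To estimate $N_\Psi(\varepsilon)$, we measure $x$ in units of $R$, $y$ in units of $\|\Psi\|R$, and the values of $\varphi,\phi$ in units of $L\|\Psi\|R$. Thus we assume $L=R=\|\Psi\|=1$, except in Theorem 3.3. Put $X=Z\cap B_1$, fix $x^*\in\Omega\cap X$, and let $y^*=\Psi x^*$. The algorithms do not know $x^*$.

The first lemma says that $\phi$ is almost affine on any set where the monotonicity inequality is almost an equality. It is a monotone counterpart of the inequalities of Zarantonello [17] and Bruck [6] for nonexpansive maps.

**Lemma 3.1.** *Let finitely many points $z_i\in H_2$ satisfy $\langle\phi(z_i)-\phi(z_j),z_i-z_j\rangle\le\kappa$ for all $i,j$. If $\sum_ib_i=0$, then*

$$\Big\|\sum_ib_i\phi(z_i)\Big\|\le\Big\|\sum_ib_iz_i\Big\|+\sqrt{2\kappa}\sum_i|b_i|.$$

*Proof.* Take weights $p_i\ge0$ with sum $1$. Put $\bar z=\sum p_iz_i$, $v=\sum p_i\phi(z_i)-\phi(\bar z)$ and $z=\bar z+v/2$. By monotonicity and the Lipschitz condition,

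$$\begin{aligned}0&\le\sum_ip_i\langle\phi(z_i)-\phi(z),z_i-z\rangle\\&=\frac12\sum_{i,j}p_ip_j\langle\phi(z_i)-\phi(z_j),z_i-z_j\rangle-\frac12\langle v+\phi(\bar z)-\phi(z),v\rangle\le\frac\kappa2-\frac{\|v\|^2}4.\end{aligned}$$

Hence $\|v\|\le\sqrt{2\kappa}$. We may assume $\beta:=\frac12\sum|b_i|>0$. Apply this estimate to the weights $b_i^+/\beta$ and $b_i^-/\beta$, with barycentres $\bar z^+$ and $\bar z^-$. It gives $\|\sum b_i\phi(z_i)\|\le\beta\big(\|\bar z^+-\bar z^-\|+2\sqrt{2\kappa}\big)$, which is the claim. ∎

Next we compress the second inclusion to $V$. The operator $y\mapsto P\varphi(y)$ is monotone on $V$. Fix a maximal monotone extension $G$ of it on $V$; this choice does not involve $\phi$. If $\varphi=\partial g$, one can take $G=\partial(g|_V)$. For $y\in V$ put

$$w(y)=\mathrm{Res}^G_{1/2}\big(y-\tfrac12P\phi(y)\big).$$

Given $\delta\in(0,1]$, let $\rho=\delta/8$. We use two terms.

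- A point $y\in V$ is *neutral* if $\|y\|\le2$ and $\|y-w(y)\|\le\delta$.
- A *cut at $y$* is a nonzero $h\in V$ with $\langle h,y-y^*\rangle\ge\rho\|h\|$.

Since $-P\phi(y^*)\in G(y^*)$, the point $y^*$ is neutral. A neutral point need not be close to a solution, as the example in Section 1 shows.

**Lemma 3.2.** (i) *If $y\in\operatorname{ran}\Psi$, $\|y\|\le2$, and $y$ is not neutral, then $\phi(y)$ and one more evaluation on the range give a cut at $y$.*

(ii) *If the points $z_i$ are neutral and $\sum b_i=0$, then*

$$\Big\|\sum_i b_i\phi(z_i)\Big\|\le\Big\|\sum_i b_iz_i\Big\|+7\sqrt\delta\sum_i|b_i|.\tag{3.1}$$

*Proof.* (i) This is Tseng's step in $V$. Let $w=w(y)$ and $t=\|y-w\|>\delta$. Then

$$h^\circ:=2(y-w)-P(\phi(y)-\phi(w))\in(G+P\phi)(w),$$

so $\langle h^\circ,w-y^*\rangle\ge0$. Also $\langle h^\circ,y-w\rangle\ge t^2$ and $\|h^\circ\|\le3t$. Choose $\tilde w\in\operatorname{ran}\Psi$ within $\delta^2/6$ of $w$, and define $h$ by replacing $\phi(w)$ with $\phi(\tilde w)$ in $h^\circ$. Since $\|y-y^*\|\le3$, we get $\langle h,y-y^*\rangle\ge t^2/2$ and $\|h\|\le4t$. Thus $h$ is a cut.

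(ii) Let $y,y'$ be neutral. Put $u=y-y'$, $q=\phi(y)-\phi(y')$ and $v=(y-w(y))-(y'-w(y'))$. Then $\|q\|\le\|u\|\le4$ and $\|v\|\le2\delta$. Monotonicity of $G$ gives $\langle2v-q,u-v\rangle\ge0$. Hence $\langle q,u\rangle\le2\langle v,u\rangle+\langle q,v\rangle\le24\delta$. Now apply Lemma 3.1. ∎

At neutral points we replace Tseng's correction by a secant model. Given $\tau>0$ and $\bar m\ge1$, set

$$\delta=2^{-16}\min\{\varepsilon^2,\tau^2/\bar m\}.\tag{3.2}$$

A *list* consists of $m$ pairs $(y_i,y_i')$ of neutral points at which $\phi$ has been evaluated. With $s_i=y_i-y_i'$, define $A:V\to V$ and $M:V\to H_2$ by

$$A=\Big(I+\tau^{-2}\sum_{i=1}^m\langle s_i,\cdot\rangle s_i\Big)^{-1},\qquad \alpha_i(u)=\tau^{-2}\langle s_i,Au\rangle,\qquad Mu=\sum_{i=1}^m\alpha_i(u)\big(\phi(y_i)-\phi(y_i')\big).$$

Note that $0\le A\le I$. Write $|u|_A=\langle Au,u\rangle^{1/2}$.

**Lemma 3.3.** *Let $m\le\bar m$, and let $y$ be neutral with $|y-y^*|_A\le\varepsilon/8$ and $\|r(y)\|>\varepsilon/2$. Then $h=(P+M^*)r(y)$ is a cut at $y$.*

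*Proof.* For every $u\in V$,

$$u=Au+\sum_i\alpha_i(u)s_i,\qquad |u|_A^2=\|Au\|^2+\tau^2\sum_i\alpha_i(u)^2.$$

Thus $\|Au\|\le|u|_A$. By (3.2) and the Cauchy–Schwarz inequality, $14\sqrt\delta\sum|\alpha_i(u)|\le|u|_A/16$. Inequality (3.1) therefore gives

$$\|Mu\|\le\|(I-A)u\|+|u|_A/16\le2\|u\|.$$

Now let $u=y-y^*$ and $q=\phi(y)-\phi(y^*)$. Apply (3.1) to $y$, $y^*$ and the points of the list:

$$\|q-Mu\|\le\|Au\|+14\sqrt\delta\Big(1+\sum_i|\alpha_i(u)|\Big)\le\frac{17}{16}|u|_A+\frac\varepsilon{16}\le\frac\varepsilon4.\tag{3.3}$$

Write $r=r(y)$. We have $r-\phi(y)\in\varphi(y-r)$ and $-\phi(y^*)\in\varphi(y^*)$, so $\langle r-q,u-r\rangle\ge0$. Since $\langle q,u\rangle\ge0$, it follows that $\langle r,u+q\rangle\ge\|r\|^2$. By (3.3),

$$\langle h,u\rangle=\langle r,u+Mu\rangle\ge\|r\|^2/2.$$

Finally, $\|h\|\le3\|r\|$ and $\|r\|/6>\varepsilon/12>\rho$. ∎

Suppose first that $\Psi$ has finite rank $d$. Then $V=\operatorname{ran}\Psi$, and $C=\Psi(X)$ is compact and convex. We combine the two kinds of cuts with the centre-of-gravity method (see [12]). The list is kept throughout the run.

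**Algorithm 3.1.** Set $\tau=\varepsilon/(16d)$ and $\bar m=d(22+4\log_2(1/\varepsilon))$, and define $\delta$ by (3.2). Start with the empty list and $K=\{v\in V:\|v\|\le2\}$.

*Step 1.* Let $c$ be the centroid of $K$. If $\|c-P_Cc\|>\delta$, put $y=c$ and $h=c-P_Cc$, and go to Step 4. Otherwise, if $\|r(c)\|\le\varepsilon/2$, stop and return $x\in X$ with $\Psi x=P_Cc$.

*Step 2.* Choose $z\in K$ maximizing $|z-c|_A$, and put $c'=c+(z-c)/(2d)$. If one of $c,c'$ is not neutral, call it $y$, take $h$ from Lemma 3.2, and go to Step 4.

*Step 3.* If $|z-c|_A>\varepsilon/8$, append $(c',c)$ to the list and go to Step 1. Otherwise put $y=c$ and $h=(P+M^*)r(c)$.

*Step 4.* Replace $K$ by $\{v\in K:\langle h,v-y\rangle\le0\}$ and go to Step 1.

Below, $C_0$ denotes an absolute constant.

**Theorem 3.1.** *If $\Psi$ has rank $d<\infty$, then $N_\Psi(\varepsilon)\le C_0\,d\log(2d/\varepsilon)$ for all $\varepsilon\in(0,1)$.*

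*Proof.* We first bound the length of the list by the determinant argument familiar from linear bandits [1]. An appended difference $s=c'-c$ has $\|s\|\le2/d$ and $|s|_A>\tau$. It multiplies $\det A^{-1}$ by $1+\tau^{-2}|s|_A^2>2$. After $m=\mu d$ additions, the arithmetic–geometric mean inequality gives

$$2^\mu\le\frac{\operatorname{tr}A^{-1}}d\le1+\frac{1024\mu}{\varepsilon^2}\le\frac{2048}{\varepsilon^2}\,2^{\mu/2},$$

where we used $1+\mu\le2^{1+\mu/2}$. Hence $m\le\bar m$ at all times.

By induction, $K$ contains the ball of radius $\rho$ about $y^*$ in $V$. Indeed, Step 4 preserves this ball whenever $h$ is a cut at $y$. In Step 1, $h$ is a cut because $y^*\in C$ gives $\langle h,c-y^*\rangle\ge\|h\|^2$. In Step 2, Lemma 3.2 applies. In Step 3, Lemma 3.3 applies, because $y^*\in K$ and $z$ is a maximizer.

The set $\{v+(z-v)/(2d):v\in K\}$ lies in $K$ and has centroid $c'$. Its volume is $(1-\frac1{2d})^d\operatorname{vol}K\ge\frac12\operatorname{vol}K$. By Lemma 2.1, Step 4 removes at least the fraction $1/(2e)>1/6$ of the volume, whether $y=c$ or $y=c'$. So Step 4 is executed at most $6d\ln(16/\delta)$ times.

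Every pass except the last appends a pair or executes Step 4, and each uses at most three evaluations. Since $\ln(16/\delta)=O(\log(2d/\varepsilon))$, the count follows. The output satisfies $\|r(\Psi x)\|\le\varepsilon/2+3\delta\le\varepsilon$. ∎

In infinite rank we replace volume by distance. Let $D\subset X$ be closed and convex, let $x\in D$, and let $h$ be a cut at $\Psi x$. Consider the update

$$x\leftarrow P_D\big(x-\rho\Psi^*h/\|h\|\big).\tag{3.4}$$

If $x^*\in D$, it decreases $\|x-x^*\|^2$ by at least $2\rho^2-\rho^2=\rho^2$. So at most $4/\rho^2$ successive updates are possible.

The procedure $\mathrm{Find}(D)$ starts anywhere in $D$ and applies (3.4) with the cuts of Lemma 3.2 until $\Psi x$ is neutral. It then returns $\Psi x$. It *fails* if $D$ is empty or more than $4/\rho^2$ updates occur. It uses $O(\rho^{-2})$ evaluations, and failure implies $x^*\notin D$.

**Algorithm 3.2.** Put $\gamma=\varepsilon/32$ and suppose that $d:=d(\gamma)<\infty$. Let $e_1,\dots,e_d$ be an orthonormal basis of $E=E_\gamma$. Set $\tau=1$, $\eta=\gamma^2/\sqrt d$ and $\bar m=5d/\eta^2$, and define $\delta$ by (3.2). Start with the empty list.

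*Step 1.* Let $y_0=\mathrm{Find}(X)$.

*Step 2.* Run $\mathrm{Find}$ on the $2d$ sets $\{x\in X:\pm\langle Ae_j,\Psi x-y_0\rangle\ge\eta\}$. As soon as one run returns a point $y$, append $(y,y_0)$ to the list and restart Step 2. If all runs fail, go to Step 3.

*Step 3.* Start at any $x$ in
$$D=\{x\in X:|\langle Ae_j,\Psi x-y_0\rangle|\le\eta,\ j=1,\dots,d\}.$$
While $\|r(\Psi x)\|>\varepsilon$, apply (3.4). Use $h=(P+M^*)r(\Psi x)$ if $\Psi x$ is neutral, and the cut of Lemma 3.2 otherwise. Return $x$.

Exploring by linear functionals, as in Step 2, is in the spirit of barycentric spanners [3].

**Theorem 3.2.** *For every $\Psi$ and $\varepsilon\in(0,1)$,*
$$N_\Psi(\varepsilon)\le C_0\,d(\varepsilon/32)^7\varepsilon^{-12}.$$
*If the range of $\Psi$ is not dense, then also $N_\Psi(\varepsilon)\ge d(\varepsilon)$.*

*Proof.* For the upper bound we may assume $d(\varepsilon/32)<\infty$. Appending $s=y-y_0$ replaces $A$ by $A-\langle As,\cdot\rangle As/(1+|s|_A^2)$. Here $\|s\|\le2$, and $|\langle As,e_j\rangle|\ge\eta$ for some $j$. So the quantity $\sum_j\langle Ae_j,e_j\rangle\in[0,d]$ drops by at least $\eta^2/5$. Hence $m\le\bar m$, and Step 2 ends. Its last $2d$ failures show that $x^*\in D$.

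Let $x\in D$ and $u=\Psi(x-x^*)$. Then $\|u\|\le2$ and $\|P_EAu\|\le2\eta\sqrt d=2\gamma^2$. By (2.1), $\|(I-P_E)u\|\le2\gamma$. Therefore

$$|u|_A^2=\langle P_EAu,u\rangle+\langle Au,(I-P_E)u\rangle\le4\gamma^2+2\gamma|u|_A.$$

It follows that $|u|_A\le4\gamma=\varepsilon/8$. By Lemmas 3.2 and 3.3, every $h$ in Step 3 is a cut, so Step 3 ends after at most $4/\rho^2$ updates. The total number of evaluations is

$$O(d\bar m\rho^{-2})=O(d\bar m^3)=O(d^7\varepsilon^{-12}).$$

For the lower bound, fix a unit vector $n\perp V$. For $a\in V$ and $\beta\in\mathbb R$ put

$$\phi_{a,\beta}(y)=(\langle a,y\rangle-\beta)n-\langle n,y\rangle a.\tag{3.5}$$

The linear part is skew and has norm $\|a\|$, so $\phi_{a,\beta}$ is monotone and $\|a\|$-Lipschitz. On $V$ it equals $(\langle a,y\rangle-\beta)n$.

Let $\Phi=\psi=\varphi=0$, and suppose that a method uses $N<d(\varepsilon)$ evaluations. Choose $E'\subset E_\varepsilon$ of dimension $N+1$. Let $\beta$ be the minimum of $\|\Psi^*a\|$ over its unit sphere, so that $\beta>\varepsilon$ by (2.1). Answer every query by $-\beta n$, and let $x$ be the output.

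Some unit $a\in E'$ is orthogonal to all queried points and satisfies $\langle a,\Psi x\rangle\le0$. The answers are then values of $\phi_{a,\beta}$. This problem has the solution $\beta\Psi^*a/\|\Psi^*a\|^2\in B_1$, but $\|r(\Psi x)\|\ge\beta>\varepsilon$. ∎

**Remark 3.1.** With unrestricted evaluations, $O(\varepsilon^{-2})$ of them suffice for every $\Psi$. Replace $V$ by $H_2$, take $G=\varphi$ and $\delta=\varepsilon/2$, and run $\mathrm{Find}(X)$. Monotonicity of $\varphi$ gives $\|r(y)\|\le2\|y-w(y)\|$, so the final point has residual at most $\varepsilon$. Thus the lower bound $d(\varepsilon)$ is caused by the restriction to the range.

We now determine when the restriction is compatible with convergence.

**Theorem 3.3.** *For a nonzero bounded linear operator $\Psi$, the following are equivalent.*

(i) *Some range method converges weakly to a point of $\Omega$ on every problem with $\Omega\neq\emptyset$.*

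(ii) *Some range method converges strongly to $x^\dagger=P_\Omega(0)$ on every problem with $\Omega\ne\emptyset$.*

(iii) *$\Psi$ is compact or has dense range.*

*Proof.* Clearly (ii) implies (i).

*(iii) implies (ii) for compact $\Psi$.* At stage $k$, run Algorithm 3.2 with $\varepsilon=(k+1)^{-2}$ for each $R\in\{1/k,2/k,\dots,k\}$. Abandon any run that becomes undefined or exceeds the bound of Theorem 3.2. Among the outputs with $\|r(\Psi x)\|\le\|\Psi\|/k$, let $x_k$ have least norm. Put $x_k=0$ if there is none.

For $k\ge\|x^\dagger\|$, the run with the smallest $R\ge\|x^\dagger\|$ succeeds. Hence $x_k\in Z$, $\|x_k\|\le\|x^\dagger\|+1/k$ and $r(\Psi x_k)\to0$. Since $\Psi$ is compact and $r$ is continuous, each weak cluster point lies in $\Omega$. Its norm is at most $\|x^\dagger\|$, so it equals $x^\dagger$. The norm bound then gives strong convergence.

*(iii) implies (ii) for dense range.* Put $\lambda=1/(2L)$ and $J=\mathrm{Res}_\lambda^{\varphi+\phi}$. For $y\in H_2$, the point $Jy$ is the fixed point of the $\frac12$-contraction $S(w)=\mathrm{Res}^\varphi_\lambda(y-\lambda\phi(w))$. Choose $w_j\in\operatorname{ran}\Psi$ with $\|w_{j+1}-Sw_j\|\le2^{-j}$. Then $w_j\to Jy$, with the observable error bound $\|w_j-Jy\|\le2\|w_j-Sw_j\|$. So finitely many evaluations on the range give $Jy$ to any prescribed accuracy.

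Since $F=I-J$ is firmly nonexpansive, $U=P_Z(I-\|\Psi\|^{-2}\Psi^*F\Psi)$ is nonexpansive. It fixes every point of $\Omega$. Conversely, if $Ux=x$, then $x\in Z$ and
$$\|F\Psi x\|^2\le\langle F\Psi x,\Psi x-\Psi x^\dagger\rangle\le0,$$
so $x\in\Omega$. Run the iteration of Lemma 2.2, computing $Ux_k$ with error at most $2^{-k}$. The deviations $\Delta_k=\|x_k-\hat x_k\|$ satisfy $(k+2)\Delta_{k+1}\le(k+1)(\Delta_k+2^{-k})$. Hence $\Delta_k\le4/(k+1)$, and $x_k\to x^\dagger$.

*(i) implies (iii).* Suppose that $\Psi$ is not compact and that $n\perp V$ is a unit vector. We defeat an arbitrary range method by an oscillation argument of the kind used for the solvability complexity index [5].

By the spectral theorem, $\Psi$ is bounded below on a closed infinite-dimensional subspace $W\subset H_1$. Split the closed subspace $\Psi(W)$ orthogonally as $Y_1\oplus Y_2$, with both parts infinite-dimensional. Let $\psi=\varphi=0$ and $L=2$, and let $\Phi$ be the normal cone operator of

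$$Z=\{x\in W:\|P_{Y_1}\Psi x\|+\|P_{Y_2}\Psi x\|\le1\}.$$

We shall take $\phi=\phi_{a,1}$ from (3.5), with $a=a_1+a_2$, $a_i\in Y_i$ and $\max_i\|a_i\|=1$. Then

$$\Omega=\{x\in Z:\langle a,\Psi x\rangle=1\}\neq\emptyset.$$

If only $a_i$ has norm $1$, then $\Psi(\Omega)=\{a_i\}$.

Fix unit vectors $f_i\in Y_i$ and put $\ell(x)=\langle\Psi x,f_1-f_2\rangle$. We maintain finite-dimensional spaces $F_i\subset Y_i$, vectors $b_i\in F_i$ with $\|b_i\|<1$, and an active index. Initially $F_i=\mathbb Rf_i$, $b_i=f_i/2$, and index $1$ is active. When the method produces $x_k$ and $v_k$, do the following.

1. Enlarge each $F_i$ to contain $P_{Y_i}\Psi v_k$, and answer $(\langle b_1+b_2,\Psi v_k\rangle-1)n$.
2. For the active $i$, add to $b_i$ a vector in $Y_i\cap F_i^\perp$ of squared norm $(1-\|b_i\|^2)/2$. Enlarge $F_i$ to contain it.
3. If $1$ is active and $\ell(x_k)>1/4$, activate $2$. If $2$ is active and $\ell(x_k)<-1/4$, activate $1$.

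The increments of $b_i$ are orthogonal, so $b_i$ converges to some $a_i$ with $\|a_i\|\le1$ and $\langle a_i,f_i\rangle=1/2$. Moreover, $\|a_i\|=1$ exactly when $i$ is active at infinitely many steps, and this holds for at least one $i$. All increments added after an answer are orthogonal to the queried point. Hence every answer is a value of $\phi_{a,1}$, and we have constructed the run of the method on a consistent problem.

If the active index changes infinitely often, then $\ell(x_k)$ diverges. If it is eventually $1$, then $\ell=1/2$ on $\Omega$, while $\ell(x_k)\le1/4$ for large $k$. The remaining case is symmetric. In no case does $x_k$ converge weakly to a point of $\Omega$. ∎

It remains to show that the factor $\log(1/\varepsilon)$ in Theorem 3.1 is needed. We adapt the resisting oracle of Nemirovsky and Yudin [12], with local smoothing as in [9].

**Theorem 3.4.** *For the inclusion $\Psi:\mathbb R^d\to\mathbb R^{d+1}$ and $\varepsilon\in(0,1)$,*

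$$N_\Psi(\varepsilon)\ge d\max\{1,T\},\qquad T=\Big\lfloor\log_{64}\frac1{2\varepsilon d^2}\Big\rfloor.$$

*Proof.* Theorem 3.2 gives the bound $d$, so let $T\ge1$. Take $\Phi=\psi=\varphi=0$ and $\phi(y,s)=(y-\operatorname{prox}_fy,0)$, where the convex function $f$ on $\mathbb R^d$ is built below. Suppose that a method makes fewer than $dT$ queries. Count its output as one more query, and pad the run to $T$ rounds of $d$ queries. Put

$$a_t=\frac{8^{1-t}}{2\sqrt d},\qquad\omega=\frac{a_T}{4d},\qquad\lambda_t=\frac{8^{1-t}\omega}2,\qquad c^1=0\in\mathbb R^d.$$

Let $y$ be query $i$ of round $t$. Among the coordinates not yet used in this round, choose $j$ maximizing $|y_j-c^t_j|$. Set $c_j^{t+1}=c_j^t\pm a_t$, with the sign chosen so that $|y_j-c^{t+1}_j|=|y_j-c_j^t|+a_t$. Introduce the piece

$$g_{t,i}(v)=\lambda_t\big(|v_j-c_j^{t+1}|-a_t/4-i\omega\big).$$

Let $f_{t,i}$ be the maximum of $0$ and all pieces introduced so far. Answer $(y-p,0)$, where $p=\operatorname{prox}_{f_{t,i}}y$. Note that $\|y-p\|\le\lambda_1=\omega/2$.

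Put $f=f_{T,d}$ and $x^*=c^{T+1}\in B_1$. For $t'>t$ we have $\|c^{t'}-c^{t+1}\|_\infty\le a_t/7$. Hence $f(x^*)=0=\min f$, and $x^*\in\Omega$.

We check that the answer to $y$ agrees with $f$. If coordinate $j'$ is used later in round $t$, the choice of $j$ gives

$$|p_{j'}-c^{t+1}_{j'}|\le|p_j-c^{t+1}_j|+\omega.\tag{3.6}$$

So the later pieces of round $t$ do not exceed $g_{t,i}$ at $p$. Let $\mu=\max\{a_t,\|p-c^{t+1}\|_\infty\}$. By (3.6) and $|p_j-c_j^{t+1}|\ge a_t-\omega/2$, one of the first $i$ coordinates used in this round differs between $p$ and $c^{t+1}$ by at least $\mu-\omega$. Thus

$$f_{t,i}(p)\ge\lambda_t(\mu-\omega-a_t/4-d\omega)\ge\lambda_t\mu/4.$$

The pieces of later rounds are at most $(\lambda_t/8)(8\mu/7)<\lambda_t\mu/4$ at $p$. Therefore $f(p)=f_{t,i}(p)$. Since $f\ge f_{t,i}$, it follows that $p=\operatorname{prox}_fy$.

Finally, $y-p\in\partial f(p)$ and $\|p-x^*\|\le8\sqrt d\,\mu/7$. Hence

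$$\|y-p\|\ge\frac{f(p)}{\|p-x^*\|}\ge\frac{\lambda_T}{5\sqrt d}=\frac{4\cdot64^{-T}}{5d^2}>\varepsilon.$$

This holds for every query, including the output. ∎

Theorems 3.1, 3.2 and 3.4 immediately give the following.

**Corollary 3.1.** (i) *For $\varepsilon\le\min\{1/2,d^{-3}\}$, the supremum of $N_\Psi(\varepsilon)$ over all operators of rank $d$ lies between two positive absolute multiples of $d\log(1/\varepsilon)$.*

(ii) *Suppose that the range of $\Psi$ is not dense. Then $N_\Psi(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$ if and only if $\Psi$ is compact and its singular values are $p$-summable for some $p<\infty$.*

**Remark 3.2.** Theorem 3.1 fails if $\phi$ is assumed monotone only on the range. In the setting of Theorem 3.4, consider

$$\phi(y,s)=(0,\min\{2\varepsilon,\|y-x^*\|\}),\qquad x^*\in B_1.$$

This operator is $1$-Lipschitz and monotone on the range, and $\Omega=\{x^*\}$. Answer $N$ queries by $(0,2\varepsilon)$. If $N+1<(2\varepsilon)^{-d}$, the balls of radius $2\varepsilon$ about the queries and the output do not cover $B_1$. Any uncovered $x^*$ defeats the method. Monotonicity outside the range enters the proof of Theorem 3.1 only through the auxiliary point $z$ of Lemma 3.1.

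## 4. Conclusions

Passing from inverse strongly monotone to monotone $\phi$ changes the information needed to solve (1.1). For deterministic methods on consistent problems, the values of $\phi$ on the range of $\Psi$ suffice for convergence exactly when $\Psi$ is compact or has dense range. In rank $d$, a secant model replaces Tseng's correction at a worst-case cost of order $d\log(1/\varepsilon)$ for small $\varepsilon$.

These results count evaluations of $\phi$ and do not bound the work of computing projections, centroids or the resolvent of $G$. We have not treated randomized methods. We also do not know whether the factor $\log d$ in Theorem 3.1 is needed for moderate $\varepsilon$, and we do not claim that the exponents in Theorem 3.2 are sharp.
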